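# The Price of a Restart: Optimal Regret of Detection Augmented Bandit Procedures

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Detection Augmented Bandit (DAB) procedure runs a stationary bandit algorithm, interleaves forced exploration, and restarts the algorithm when a change detector raises an alarm. With $A$ arms, horizon $T$ and $N$ well-separated changes, such procedures are known to achieve regret $\mathcal O(\sqrt{ANT\log T})$. We ask for the smallest regret attainable over all detectors and all exploration frequencies. For $A\ge3$ and index algorithms such as UCB and MOSS, we show that it is of order $\sqrt{ANT\Lambda}$, where $\Lambda=\log\log T+\log\min\{1/\epsilon,T\}$ and $\epsilon$ is the smallest gap between the two best arms. For constant gaps the optimal rate is therefore $\sqrt{ANT\log\log T}$. Without a gap assumption, no detector can remove the factor $\sqrt{\log T}$. One prior-free procedure attains the optimal rate for all $N$ and $\epsilon$. The improvement requires false alarms: a procedure with regret $o(\sqrt{ANT\log T})$ must restart at least $(T/N)^{1/2-o(1)}$ times per change.

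## I. Introduction

In a piecewise stationary multi-armed bandit (PS-MAB), an agent pulls an arm $a_t\in[A]=\{1,\dots,A\}$ in each of $T$ rounds. Change-points $\nu_1<\nu_2<\cdots$ cut the horizon into intervals. The $k$th interval is $\{\nu_{k-1},\dots,\nu_k-1\}$, where $\nu_0=1$ and the final endpoint is $T+1$. On this interval, arm $a$ has mean $\mu_{a,k}$ and suboptimality gap $\Delta_{a,k}=\max_b\mu_{b,k}-\mu_{a,k}$. The regret is
$$R_T=\mathbb E\Big[\sum_k\sum_{t=\nu_{k-1}}^{\nu_k-1}\Delta_{a_t,k}\Big].$$

Huang, Gerogiannis, Bose and Veeravalli [1] introduced a modular approach to this problem. Their DAB procedures combine a stationary bandit algorithm $\mathcal B$, a change detector $\mathcal D$ and periodic forced exploration. For at most $N$ changes that are large and well separated, they prove $R_T=\mathcal O(\sqrt{ANT\log T})$. Their lower bound, which holds for all policies, is $\Omega(\sqrt{ANT})$.

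Since the modules are interchangeable, it is natural to ask *how small the regret becomes when the detector and the exploration frequencies are chosen as well as possible*. The analysis in [1] makes false alarms vanishingly rare, and this costs a latency of order $\log T$. Yet a false alarm does only limited harm: it makes $\mathcal B$ learn again.

A rough calculation suggests the answer. Suppose that all arms are explored once every $P$ rounds, that each exploration causes a false alarm with probability $q$, and that relearning costs $W$. Detection then takes about $\log(1/q)$ samples, so the regret is about
$$\frac{AT}{P}+\frac{qWT}{P}+NP\log\frac1q .$$
Taking $q=A/W$ and optimizing $P$ gives $\sqrt{ANT\log(W/A)}$. If the gaps are at least $\epsilon$, then $W$ is at most of order $A\log(T)/\epsilon$. Thus the relevant logarithm should be that of the cost of a restart.

We prove that this is the exact order. Theorem 1 is a lower bound for every detector, including those that see the whole history and know the class of environments. Theorem 2 shows that false alarms are necessary. Theorem 3 attains the lower bound with a simple detector on each arm, and Theorem 4 attains it without prior knowledge.

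We now place these results among earlier ones. CUSUM-UCB [3], M-UCB [4], GLR-klUCB [5], diminishing exploration [6] and AdSwitch [7] all have guarantees of order at least $\sqrt{NT\log T}$ in our range of $N$, even for constant gaps. The extension of DAB procedures to general bandit models in [2] states its bounds up to logarithmic factors. We know of no earlier guarantee with $\log\log T$ in place of $\log T$ for these procedures, nor of a lower bound for them that exceeds $\sqrt{ANT}$ in order.

Several of our ingredients are borrowed. Charging each false alarm one relearning cost appears in [3]. The two-window test is from [4], random restarts are studied in [8], and increasing the exploration frequency with the number of detected changes is from [5]. Our lower bound combines the hidden change of Garivier and Moulines [9], the change of measure of Lai and Robbins [10], and the trade-off between false alarms and delay of Lorden [11] and Lai [12].

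## II. The DAB Framework

### A. Environments

Fix $A\ge3$ and constants $0<\Delta_{\mathrm c}\le C$. On the $k$th interval, the reward of arm $a$ is $\mu_{a,k}+\xi_{a,t}$. The noise variables are independent, centered and $1$-sub-Gaussian, and for each arm they are identically distributed within an interval.

Let $\mathcal E(N,\epsilon)$ be the class of environments with at most $N$ change-points such that:

- every interval has length at least $L:=\sqrt T\log T$;
- at every change-point, some mean moves by at least $\Delta_{\mathrm c}$;
- all suboptimality gaps are at most $C$;
- in every interval, the largest mean exceeds the second largest by at least $\epsilon$.

The first three conditions are those of [1, Corollary 2], with slightly longer intervals. The fourth is vacuous for $\epsilon=0$. The parameters may depend on $T$, subject to
$$1\le N\le\frac{\sqrt T}{4\log T},\qquad 0\le\epsilon\le\frac{\Delta_{\mathrm c}}2 .$$
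We write
$$\Lambda:=\log\log T+\log\min\{1/\epsilon,\,T\}.$$
All statements are for sufficiently large $T$. Constants hidden in $\lesssim$ and $\simeq$ depend only on $C$, $\Delta_{\mathrm c}$ and the constant $\kappa$ below.

### B. Procedures

A DAB procedure runs in *epochs*. At the start of an epoch it chooses a period $P\ge A$ and creates a fresh copy of $\mathcal B$. The epoch consists of *cycles* of $P$ rounds. The first $A$ rounds of a cycle are forced pulls of arms $1,\dots,A$. Each remaining round is a *step* of the copy, which sees only the rewards of its own pulls. After any round, the detector may end the epoch. This is a *restart*.

The periods and the restart decisions may be arbitrary randomized functions of the observed history. In [1], the $k$th epoch has period $\lceil A/\alpha_k\rceil$, and each arm has its own detector, which is cleared at every restart. In [2], these detectors read only the forced samples. Both designs are special cases.

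### C. Requirement for the Stationary Bandit Algorithm

The algorithm $\mathcal B$ may know $T$. Let $n_a(T)$ be its number of pulls of arm $a$ in $T$ steps.

**Property 1 (logarithmic exploration).** There is a constant $\kappa$ such that, on every stationary instance with gaps at most $C$, each arm with gap $\Delta_a>0$ satisfies
$$\mathbb P\big(n_a(T)>u_a\big)\le \frac{u_a}{T},\qquad u_a:=\frac{\kappa\log T}{\Delta_a^2}.$$

This implies $\mathbb E[n_a(T)]\le2u_a$, which is all that our upper bounds use.

We call $\mathcal B$ an *index algorithm* if it first pulls arms $1,\dots,A$ and then always pulls an arm maximizing $\bar X_a+b(n_a)$. Here $\bar X_a$ is the mean of the $n_a$ rewards seen from arm $a$, and $0\le b(n)\le\sqrt{c_0\log(T)/n}$ for a constant $c_0$. Two examples, in the forms given in [13], are UCB, with $b(n)=\sqrt{4\log(T)/n}$, and MOSS [14], with $b(n)=\sqrt{(4/n)\log^+(T/(An))}$.

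Both satisfy Property 1 with $\kappa=128$. If $n_a(T)>u_a$, then one of two events occurs.

1. The index of arm $a$ after $\lfloor u_a\rfloor$ pulls exceeds its mean by at least $\Delta_a/2$. Since $b(\lfloor u_a\rfloor)\le\Delta_a/4$, this has probability at most $T^{-2}$.
2. The index of a fixed optimal arm is at some time at least $\Delta_a/2$ below its mean. By [13, Lemma 9.3], averages $\bar\xi_n$ of independent $1$-sub-Gaussian variables satisfy
$$\mathbb P\Big(\exists n:\ \bar\xi_n+\sqrt{(4/n)\log^+(1/(n\delta))}+x\le0\Big)\le 15\delta/x^2$$
for $\delta\in(0,1)$ and $x>0$. With $\delta=A/T$, the event has probability at most $60A/(T\Delta_a^2)$.

## III. Lower Bounds on the Regret of DAB Procedures

The two theorems of this section are proved in Appendix A.

**Theorem 1 (lower bound for all detectors).** *Let $\mathcal B$ satisfy Property 1. Suppose that either (i) $\mathcal B$ is an index algorithm, or (ii) $N=1$ and $\epsilon\log\log T\to0$. Then every DAB procedure built on $\mathcal B$ has*
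$$R_T\ge10^{-4}\sqrt{ANT\Lambda}$$
*on some Gaussian environment in $\mathcal E(N,\epsilon)$.*

The bound is already of order $\sqrt{ANT\log T}$ at $\epsilon=T^{-1/20}$. For that value, restarting exactly at the change-points would cost only $\mathcal O(ANT^{1/20}\log T)$. The logarithm therefore does not come from the stationary regret of $\mathcal B$, and replacing UCB by MOSS does not remove it.

**Theorem 2 (false alarms are necessary).** *Let $\mathcal B$ satisfy Property 1, and suppose that $\mathcal B$ is an index algorithm or that $N=1$. Fix $\eta\in(0,1/2]$. Consider a DAB procedure whose expected number of restarts is $\mathcal O(N(T/N)^{1/2-\eta})$, uniformly over $\mathcal E(N,\Delta_{\mathrm c}/2)$. Then*
$$R_T\ge10^{-4}\sqrt{\eta ANT\log T}$$
*on some Gaussian environment in $\mathcal E(N,\Delta_{\mathrm c}/2)$.*

**Corollary 1.** *Let $\mathcal B$ be UCB or MOSS. Suppose that each arm has its own detector, cleared at every restart, whose probability of a false alarm within $T$ samples is at most $1/(2A)$. Then, for any exploration frequencies, the worst-case regret is $\Omega(\sqrt{ANT\log T})$, even for constant gaps.*

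*Proof.* Given the past, an epoch is ended before it meets a change-point with probability at most $1/2$. The expected number $K$ of epochs thus satisfies $K\le N+1+K/2$. Apply Theorem 2 with $\eta=1/2$. ∎

In particular, the guarantee of [1] is tight for the detectors used there.

**Remark 1.** The factor $\sqrt\Lambda$ is due to the DAB design. On the environments used in Appendix A, an unrestricted policy achieves $\mathcal O(\sqrt{NT})$, as shown in Remark 3. That policy examines a suspicious arm immediately, whereas a DAB procedure can speed up its exploration only by restarting $\mathcal B$.

## IV. DAB Procedures with Optimal Regret

### A. A Detector with Random Restarts

Suppose first that $N$, $\epsilon$ and $\Delta_{\mathrm c}$ are known. Set
$$q=\begin{cases}\epsilon/(A\log T),&\epsilon\ge T^{-1/5},\\ 1/(AT),&\text{otherwise},\end{cases}\qquad w=\Big\lceil\frac{16\log(2/q)}{\Delta_{\mathrm c}^2}\Big\rceil,\qquad P=\Big\lceil\sqrt{\frac{AT}{Nw}}\Big\rceil .$$
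Every epoch has period $P$. Once an arm has $2w$ forced rewards in the current epoch, it is *tested* at each of its forced pulls. The test raises an alarm if the mean of the last $w$ forced rewards differs from the mean of the preceding $w$ by at least $\Delta_{\mathrm c}/2$. It also raises an alarm if an independent coin of bias $q$ comes up heads.

**Theorem 3.** *If $\mathcal B$ satisfies Property 1, this procedure has $R_T\lesssim\sqrt{ANT\Lambda}$ on $\mathcal E(N,\epsilon)$.*

The proof is in Appendix B. For constant gaps, the windows hold only $\mathcal O(\log\log T)$ samples, so some changes are missed. The coin limits how long a miss can last.

### B. A Prior-Free Procedure

Two difficulties arise without prior knowledge. The right false alarm rate depends on the unknown gap. Moreover, when most alarms are false, their number no longer estimates the number of changes. Algorithm 1 resolves both by inserting a short epoch of pure exploration after every alarm. Let
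$$\ell_0=\lceil\log^2T\rceil,\qquad\rho(\ell)=\sqrt{10\log(T)/\ell},\qquad\rho_0=\rho(\ell_0).$$

**Algorithm 1 (prior-free DAB procedure).** Set $k=1$ and repeat the following.

1. *Calibration epoch, with period $A$.* For $\ell=\ell_0,2\ell_0,4\ell_0,\dots$, run a stage consisting of two blocks of $\ell$ cycles. Let $\hat\mu'$ and $\hat\mu$ be the vectors of empirical means in the first and second block. Stop when both of these hold:
   - $\|\hat\mu-\hat\mu'\|_\infty\le2\rho(\ell)$;
   - the two largest entries of $\hat\mu$ differ by at least $7\rho(\ell)$, or $\ell\ge T^{1/8}$.
2. Set $h=\ell$ if $\ell<T^{1/8}$, and $h=T$ otherwise. If $\hat\mu$ differs from the output of the previous calibration by more than $6\rho_0$ in some entry, increase $k$ by one.
3. *Main epoch, with period $P=A+\lfloor\sqrt{AT/(k\log h)}\rfloor$.* After the forced pulls of each cycle, end the epoch if, for some $a$ and $n$, the mean of the last $n$ forced rewards of arm $a$ in this epoch differs from $\hat\mu_a$ by more than
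$$3\rho_0+\sqrt{2\log(4An^2h)/n}.\tag{1}$$

Step 3 opens a new sequential test in every cycle, following Lorden [11]. Each test has level $1/h$, and $h$ is matched to the cost of a restart. The procedure carries $k$ and $\hat\mu$ across restarts, which the lower bounds permit.

**Theorem 4 (prior-free optimality).** *If $\mathcal B$ satisfies Property 1, Algorithm 1 has $R_T\lesssim\sqrt{ANT\Lambda}$ on $\mathcal E(N,\epsilon)$, simultaneously for all $N$ and $\epsilon$ in the stated range. It does not use $N$, $\epsilon$, $\Delta_{\mathrm c}$, $C$ or $\kappa$.*

The proof is in Appendix C. Theorems 1 and 4 together answer our question.

**Corollary 2.** *For every index algorithm $\mathcal B$ with Property 1, including UCB and MOSS,*
$$\inf_{\text{DAB procedures built on }\mathcal B}\ \ \sup_{\mathcal E(N,\epsilon)}R_T\ \simeq\ \sqrt{ANT\big(\log\log T+\log\min\{1/\epsilon,T\}\big)}.$$

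## V. Conclusions

The optimal regret of a DAB procedure is governed by the logarithm of the cost of a restart. When the gaps may be polynomially small, restarts are expensive and the rate of [1] cannot be improved. When the gaps are constant, frequent false alarms reduce $\log T$ to $\log\log T$, and no detector does better.

The results are asymptotic, and we have not matched the leading constants. The lower bounds do not cover two arms, non-periodic exploration as in [6], or stationary algorithms that also read the forced samples as in [4], [5].

## Appendix A: Proof of Theorems 1 and 2

All noise in this appendix is standard Gaussian. Each copy of $\mathcal B$ reads its noise from its own independent sequences, one per arm, and forced pulls use separate sequences. This leaves the law of the process unchanged. It also defines what a copy would do if its epoch were never ended.

Suppose that two laws $\mathbb P$ and $\mathbb Q$ differ only by a shift $x$ in the means of some independent Gaussian samples. If an event $E$ depends on these samples only through the first $n$ of them, then
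$$\mathbb Q(E)\le\sqrt{e^{nx^2}\,\mathbb P(E)}.\tag{2}$$
This is the Cauchy–Schwarz inequality, since the likelihood ratio of those $n$ samples has second moment $e^{nx^2}$.

Let $g=\Delta_{\mathrm c}/2$ and $t_0=\lceil T^{1/8}\rceil$. For a parameter $\gamma\in[T^{-1/20},g]$, define
$$\mu^0=(-g,\dots,-g,-\gamma,0).$$
Let $\mu^1$ be $\mu^0$ with its first entry replaced by $+g$.

### 1) Behavior of a fresh copy

**Lemma 1.** *Run $\mathcal B$ for $T$ steps on $\mu^0$, or on a translate of $\mu^0$.*

*(a) With probability at least $1-T^{-3/20}$, the gaps of the arms pulled in the first $t_0$ steps sum to at least $\log(T)/(8\gamma)$.*

*(b) With probability at least $1-T^{-4/5}$, all pulls of arm 1 lie in $J$ stretches of at most $t_0$ consecutive steps. Here $J=\lceil\kappa\log(T)/g^2\rceil$ in general, and $J=20$ for an index algorithm.*

*Proof.* If all nonzero gaps lie in $[\gamma,C]$, then $\sum_au_a\le A\kappa T^{1/10}\log T\le t_0/4$. By Property 1, the event $\mathcal P$ that every suboptimal arm is pulled at most $u_a$ times has probability at least $1-\frac12T^{-4/5}$.

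(a) Let $n=\lfloor\log(T)/(8\gamma^2)\rfloor$. Let $E$ be the event that arm $A-1$ is pulled at most $n$ times in the first $t_0$ steps. It depends on that arm only through its first $n$ rewards.

If the mean of arm $A-1$ is raised by $2\gamma$, that arm becomes optimal, and $E$ is disjoint from $\mathcal P$ because $n<3t_0/4$. By (2), the probability of $E$ under $\mu^0$ is at most $(T^{1/2}T^{-4/5})^{1/2}=T^{-3/20}$. Outside $E$, the gaps sum to at least $\gamma(n+1)\ge\log(T)/(8\gamma)$.

(b) The general case follows from $\mathcal P$. For an index algorithm, let $I_a(n)$ be the index of arm $a$ after $n$ pulls. By a union bound, with probability at least $1-2/T$,
$$|I_A(n)|\le\zeta:=(2+\sqrt{c_0})\sqrt{4\log(T)/t_0}\qquad\text{for all }t_0/4\le n\le T.$$
Assume this event and $\mathcal P$.

A *run* is a maximal stretch of steps in which arm $A$ is not pulled. Runs have length at most $t_0/4$, so those starting by step $3t_0/4$ lie in the first $t_0$ steps.

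Consider a later run that contains a pull of arm 1, and let $n$ be the number of pulls of arm 1 before the run. Arm $A$ was preferred to arm 1 just before the run, so $I_1(n)\le\zeta$. Arm 1 is preferred to arm $A$ during the run, so $I_1(n)\ge-\zeta$. Distinct runs of this kind give distinct values $n\le u_1$.

Given the earlier rewards of arm 1, the variable $I_1(n)$ is Gaussian with standard deviation $1/n$. It therefore lies in $[-\zeta,\zeta]$ with conditional probability at most $\zeta u_1$. The probability of twenty such values of $n$ is at most
$$(\zeta u_1^2)^{20}=T^{-5/4}(\log T)^{\mathcal O(1)}\le1/T.$$
Adding the three failure probabilities proves (b). ∎

### 2) A random environment

Let $S=\lceil N/2\rceil$ and $M=\lfloor T/(3S)\rfloor$, so that $M\ge T/(4N)\ge L$. Divide the first $3SM$ rounds into $S$ *windows* of length $3M$, and number the rounds within a window by $1,\dots,3M$.

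Each window begins with means $\mu^0$. Independently for each window, with probability $1/2$ the means do not change. Otherwise they switch to $\mu^1$ at a round $\nu$ that is uniform on $\{M+1,\dots,2M\}$.

Finally, add $(i-1)T^2$ to all means in the $i$th window, and extend the last interval to round $T$. Every realization has at most $2S-1\le N$ change-points and belongs to $\mathcal E(N,\gamma)$.

### 3) Regret in one window

Fix a window and condition on everything before it. Assume that all noise read so far is at most $\log T$ in absolute value, which holds with probability $1-o(1)$. All estimates below are uniform over such pasts. Let $\mathbb P_0$ be the conditional law with no switch in the window, and $\mathbb P_\nu$ the law with a switch at $\nu$.

A copy of $\mathcal B$ is *inherited* if it took a step before the window, and *new* otherwise. There is no inherited copy when $N=1$. A round is *mature* if the current copy is inherited or has already taken $t_0$ steps.

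Under $\mathbb P_0$, let $r$ be the expected regret in the window, and let $K$ be the expected number of epochs that have a mature round in the window.

**Lemma 2.** *Suppose that $\mathcal B$ is an index algorithm or that $N=1$. Let $\lambda\to\infty$ satisfy $\lambda\le\log T$ and $J\lambda e^{-\lambda}\to0$, and put $r^*=\sqrt{AM\lambda}$. If*
$$r\le r^*\qquad\text{and}\qquad K\le9r^*e^{-\lambda},$$
*then the expected regret in the window under $\mathbb P_\nu$, averaged over $\nu$, is at least $r^*/300$.*

*Proof.* Put $Q=1+r^*/g$. Under $\mathbb P_0$, a pull of arm 1 costs $g$, and every cycle begins with one. Hence, in expectation, the window contains at most $Q$ pulls of arm 1 and at most $AQ$ forced rounds, and it meets at most $Q$ epochs.

Define
$$P^*=\Big\lceil\frac{AgM}{30r^*}\Big\rceil,\qquad d=\Big\lfloor\frac{\lambda}{2\Delta_{\mathrm c}^2}\Big\rfloor,\qquad H=dP^*.$$
Since $M\ge\sqrt T$, we have
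$$P^*\to\infty,\qquad gH\sim\frac{r^*}{240},\qquad3t_0\le H\le M,\qquad\frac{HK}{M}=\mathcal O(\lambda e^{-\lambda}).\tag{3}$$
Let $\mathcal I_\nu=\{\nu,\dots,\nu+H-1\}$, and consider three events:

- $U_\nu$: round $\nu$ is mature, and its epoch has period at least $P^*$.
- $B_\nu$: $U_\nu$ holds, and the current copy would pull arm 1 during $\mathcal I_\nu$ if its epoch were never ended.
- $V_\nu$: $U_\nu$ holds, $B_\nu$ does not, and the epoch ends during $\mathcal I_\nu$.

The event $U_\nu$ is determined before the switch. The copy cannot observe the switch until it pulls arm 1 itself. Thus $U_\nu$ and $B_\nu$ have the same probabilities under $\mathbb P_\nu$ as under $\mathbb P_0$.

*Bounding $U_\nu^c$.* The expected number of immature rounds is at most $(t_0+A)Q=o(M)$.

An epoch with period below $P^*$ that has $m$ rounds in the window completes at least $m/P^*-2$ cycles there. Each complete cycle costs at least $(A-2)g\ge Ag/3$. Summing over the epochs that have a mature round gives
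$$\sum_\nu\mathbb P_0(U_\nu^c)\le o(M)+P^*\Big(\frac{3r^*}{Ag}+2K\Big)=\Big(\frac1{10}+o(1)\Big)M.\tag{4}$$

*Bounding $B_\nu$ for new copies.* The probability that some new copy violates Lemma 1(b) is at most $QT^{-4/5}=o(1)$. When the period is at least $P^*\ge2A$, a stretch of $t_0$ steps spans at most $3t_0\le H$ rounds. It therefore meets $\mathcal I_\nu$ for at most $2H$ values of $\nu$. By (3), new copies contribute at most $2JHK+o(M)=o(M)$ to $\sum_\nu\mathbb P_0(B_\nu)$.

*Bounding $B_\nu$ for the inherited copy.* Here $\mathcal B$ is an index algorithm. With probability $1-o(1)$, all noise that this copy could read is at most $\log T$ in absolute value. Each of its rewards in this window then exceeds each of its earlier rewards by at least $T^2/2$.

Consider the first arm that the copy selects in the window.

- If the copy has never pulled that arm, then it is not arm 1. Its index stays above that of arm 1 for the rest of the window.
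- Otherwise, that arm had the largest index. Its empirical mean then stays at least $T/2$ above its old value. This exceeds any bonus $b(n)$, so the copy selects that arm for the rest of the window.

Hence the copy selects arm 1 either never or at every step in the window. In the second case, every round of its epoch in the window is forced or is a pull of arm 1. Its contribution is therefore at most $(A+1)Q+o(M)$. Altogether,
$$\sum_\nu\mathbb P_0(B_\nu)=o(M).\tag{5}$$

*Bounding $V_\nu$.* The end of an epoch lies in $\mathcal I_\nu$ for at most $H$ values of $\nu$. Hence $\sum_\nu\mathbb P_0(V_\nu)\le HK$.

On $U_\nu\setminus B_\nu$, all pulls of arm 1 that this epoch makes in $\mathcal I_\nu$ are forced, and there are at most $d$ of them. Thus $V_\nu$ depends on the post-switch rewards of arm 1 only through the first $d$ forced ones. By (2), Jensen's inequality and (3),
$$\frac1M\sum_\nu\mathbb P_\nu(V_\nu)\le\Big(e^{\lambda/2}\,\frac{HK}M\Big)^{1/2}=o(1).\tag{6}$$

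On $U_\nu\setminus(B_\nu\cup V_\nu)$, arm 1 is pulled at most $d$ times in $\mathcal I_\nu$. The regret under $\mathbb P_\nu$ is then at least $g(H-d)\sim r^*/240$. By (4)–(6), this event has average probability at least $0.9-o(1)$. The lemma follows. ∎

### 4) Completing the proofs

If $r>r^*$, the conditional expected regret of the window in the random environment is at least $r^*/2$. If Lemma 2 applies, it is at least $r^*/600$. Suppose that one of these cases holds for all but $o(S)$ windows in expectation. Then some realization of the environment satisfies
$$R_T\ge(1-o(1))\frac{Sr^*}{600}\ge\frac{1-o(1)}{600}\sqrt{\frac{ANT\lambda}6}.\tag{7}$$

*Proof of Theorem 1.* Take $\gamma=\max\{\epsilon,T^{-1/20}\}$ and $\lambda=\log(\log(T)/\gamma)$. Then $\lambda\ge\Lambda/20$. In case (i), $J=20$. In case (ii), $J\lambda e^{-\lambda}=\mathcal O(\gamma\lambda)\to0$. So the conditions on $\lambda$ in Lemma 2 hold.

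Suppose $r\le r^*$. A new copy that becomes mature and satisfies Lemma 1(a) has incurred regret at least $e^\lambda/8$ in the window. Hence
$$K\le1+8re^{-\lambda}+QT^{-3/20}\le9r^*e^{-\lambda},$$
where we used $e^\lambda\le T^{1/20}\log T$ and $r^*\ge T^{1/4}$. Thus Lemma 2 applies whenever $r\le r^*$. Since $600\sqrt{120}<10^4$, (7) proves the theorem. ∎

*Proof of Theorem 2.* Take $\gamma=g$ and $\lambda=\eta\log M\ge\frac\eta2\log T$. The conditions on $\lambda$ again hold.

A window has no switch with probability $1/2$. So $K-1$ is at most twice the conditional expected number of restarts in that window. By hypothesis, the sum of $K$ over all windows therefore has expectation $\mathcal O(SM^{1/2-\eta})$.

On the other hand, $9r^*e^{-\lambda}=9\sqrt{A\lambda}\,M^{1/2-\eta}$. By Markov's inequality, the expected number of windows in which $K$ exceeds this value is $o(S)$. Now (7) proves the theorem. ∎

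**Remark 2 (bounded means).** The shifts between windows are admissible because the model, like that of [1], bounds only the gaps. They serve only to control the inherited copy, so they are absent when $N=1$.

They can be dropped for every $N$ if $\mathcal B$ satisfies Property 1 and cycles through a shrinking set of arms, as successive elimination [15] does. Lemma 1(b) then holds with $J=1$. For the inherited copy, $B_\nu$ implies that arm 1 has been pulled at least once every $A$ steps up to round $\nu$. Its contribution to (5) is therefore $\mathcal O(AQ)=o(M)$.

**Remark 3 (an unrestricted policy).** On the same environments, consider the following policy, in the spirit of the on-off sampling of [16]. Subtract the known shift of the current window. Alternate between pulling arm $A$ for $\lceil\sqrt M\rceil$ rounds and visiting arm 1. A visit continues until the sum of its rewards is nonpositive.

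Before the switch, this sum is a random walk with drift $-g$, so a visit has bounded expected length. After the switch the drift is $+g$, so each new visit lasts to the end of the window with probability bounded away from zero. The regret is thus $\mathcal O(\sqrt M)$ per window and $\mathcal O(\sqrt{NT})$ in total.

## Appendix B: Proof of Theorem 3

Call a step of $\mathcal B$ *clean* if it lies in the interval in which its epoch began. Given the past, the clean steps of an epoch form an initial part of a stationary run. By Property 1, for every $x>0$,
$$\mathbb E\big[\text{regret of the epoch's clean steps on arms with gap}\ge x\big]\le\frac{2\kappa A\log T}x.\tag{8}$$
Now consider a collection of epochs, of expected size $K$, whose membership is decided when each epoch begins. Arms with gap below $x$ cost at most $xT$ in total. So the clean steps of the collection have expected regret at most
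$$\inf_{x>0}\Big(xT+\frac{2\kappa AK\log T}x\Big)=\sqrt{8\kappa AKT\log T}.\tag{9}$$

For the procedure of Theorem 3, we have $w\lesssim\Lambda$ and $3wP\le L$.

*Forced exploration.* Every completed epoch lasts more than $P$ rounds. Hence any $P$ consecutive rounds contain at most two forced pulls of each arm. Forced exploration costs at most $2AC\lceil T/P\rceil\lesssim\sqrt{ANT\Lambda}$.

*Faulty tests.* Call a test *faulty* if its coin comes up heads, or if the noise averages of its two windows differ by at least $\Delta_{\mathrm c}/2$.

A test of arm $a$ at round $t$ requires a forced pull of $a$ at round $t-(2w-1)P$. That event is determined before any of the noise in the test is drawn. Given it, the probability of a faulty test at $t$ is at most $q+2e^{-w\Delta_{\mathrm c}^2/16}\le2q$. Consequently,
$$\mathbb E\big[\text{number of faulty tests of arm }a\text{ in }P\text{ given consecutive rounds}\big]\le4q.\tag{10}$$

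*Clean steps.* At most $N$ alarms come from tests whose samples straddle a change-point. Every other alarm comes from a faulty test. The expected number of epochs is therefore at most $N+1+4Aq\lceil T/P\rceil$.

If $\epsilon\ge T^{-1/5}$, then (8) bounds the regret of the clean steps by
$$2\kappa A(N+1)T^{1/5}\log T+8\kappa A\lceil T/P\rceil\lesssim\sqrt{ANT\Lambda},$$
where we used $N\le\sqrt T$. Otherwise, the expected number of epochs is at most $N+5$ and $\log T\le5\Lambda$. Then (9) gives the same bound.

*Remaining steps.* For a change-point $\nu$, let $D_\nu$ be the number of rounds from $\nu$ to the end of the epoch containing $\nu$. The remaining regret is at most $C\sum_\nu\mathbb E[D_\nu]$.

If $D_\nu>wP$, then one of two cases holds.

1. The epoch began after round $\nu-wP$. Then an alarm was raised in $\{\nu-wP,\dots,\nu-1\}$. Since $3wP\le L$, its samples lie in one interval, so the test was faulty. By (10), this has probability at most $4wAq$.
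2. The epoch began by round $\nu-wP$. Fix an arm whose mean moves by at least $\Delta_{\mathrm c}$ at $\nu$. It is tested at some round in $[\nu+(w-1)P,\nu+wP)$, with one window on each side of $\nu$. This test raised no alarm, so it was faulty. By (10), this has probability at most $4q$.

From any round onward, testing is under way within $2wP$ rounds. After that, the coins end the epoch in each cycle with probability $1-(1-q)^A\ge Aq/2$. Thus the conditional expected remaining length of an epoch is always at most $(2w+2/(Aq))P$. It follows that
$$\mathbb E[D_\nu]\le wP+2wP+(4wAq+4q)\frac{2P}{Aq}\le14wP.$$
Finally, $14CNwP\lesssim\sqrt{ANT\Lambda}$. ∎

## Appendix C: Proof of Theorem 4

For each arm and each arithmetic progression of rounds in $[T]$, consider the inequality
$$|\text{average noise over the progression}|\le\rho(n),\tag{11}$$
where $n$ is the number of terms. There are at most $AT^3$ such inequalities, and each fails with probability at most $2T^{-5}$.

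We stop the process at the first round that completes a violation of (11). This is a stopping time, and stopping discards expected regret at most $2AC/T$. All counts below refer to the stopped process.

*Calibration.* A stage that lies within one interval ends the calibration if
$$\ell\ge\ell^*:=\min\{810\log(T)/\epsilon^2,\ T^{1/8}\}.$$
Indeed, the two blocks agree by (11), and $\ell\ge810\log(T)/\epsilon^2$ means $\epsilon\ge9\rho(\ell)$.

The stages with $\ell\le4T^{1/8}$ together last fewer than $L$ rounds, so at most one of them straddles a change-point. Hence the final block length satisfies $\ell\le\max\{2\ell_0,4\ell^*\}\le4T^{1/8}$. The calibration lasts at most $4A\ell$ rounds, and
$$\log h\le8\log\ell\le24\Lambda.\tag{12}$$

At least one of the last two blocks lies within a single interval, say the $j$th. By (11) and the stopping condition,
$$\max_a|\hat\mu_a-\mu_{a,j}|\le3\rho(\ell)\le3\rho_0.\tag{13}$$
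Since $\rho_0\to0$, this cannot hold for two adjacent intervals. We call $j$ the *label* of the calibration and of the main epoch that follows it. If $h<T$, then the two largest means in interval $j$ differ by at least $7\rho(h)-6\rho(h)=\rho(h)$.

*Detection delay.* Consider a main epoch with label $j$ that contains a round at or after $\nu_j$. Fix an arm whose mean moves by at least $\Delta_{\mathrm c}$ at $\nu_j$. Count its forced pulls from the first cycle that starts at or after $\nu_j$.

Put $n_1=\lceil16\log(h)/\Delta_{\mathrm c}^2\rceil$. Let $n^*$ be the first $n\ge n_1$ for which the noise in the first $n$ of these pulls has average at most $\Delta_{\mathrm c}/4$ in absolute value.

By (11), $n^*\le\lceil160\log(T)/\Delta_{\mathrm c}^2\rceil$. Since $P=\mathcal O(\sqrt{T/\log\log T})$, we get $(n^*+1)P=o(L)$. These pulls therefore lie in interval $j+1$.

Because $h\ge\ell_0\to\infty$, the threshold (1) is at most $3\rho_0+\Delta_{\mathrm c}/2$ for all $n\ge n_1$. At $n=n^*$, the observed deviation is at least $\frac34\Delta_{\mathrm c}-3\rho_0$ by (13), which is larger. So the epoch has at most $(n^*+1)P$ rounds at or after $\nu_j$, and the next calibration has label $j+1$.

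It follows that consecutive labels differ by zero or one, and the first label is one. By (13) and $\Delta_{\mathrm c}>12\rho_0$, the counter $k$ always equals the current label.

Given the past at the start of the cycle considered above,
$$\mathbb E[n^*]\le n_1+\sum_{n\ge n_1}2e^{-n\Delta_{\mathrm c}^2/32}\le n_1+1.$$
Also $P\le2\sqrt{AT/(j\log h)}$. By (12), the total expected regret of these delays is
$$\lesssim\sum_{j=1}^N\sqrt{AT\Lambda/j}\ \lesssim\ \sqrt{ANT\Lambda}.\tag{14}$$

*False alarms.* Call a main epoch with label $j$ *false* if the detector ends it before $\nu_j$. At most $N+1$ main epochs are not false, one for each label.

By (13), a false alarm requires the noise in $n$ consecutive forced pulls of some arm to have average above $\sqrt{2\log(4An^2h)/n}$ in absolute value. Given the past, the probability that such a sequence starts in a given cycle is at most
$$\sum_{n\ge1}\frac{2A}{4An^2h}\le\frac1h.$$
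Let $Y$ be the number of cycles begun in main epochs. Multiplying by $h$ and summing over cycles gives
$$\mathbb E\Big[\sum_{\text{false epochs}}h\Big]\le\mathbb E[Y].\tag{15}$$
In particular, the expected number of false epochs is at most $\mathbb E[Y]/2$.

By (12), every main epoch has period at least $P_{\min}=\sqrt{AT/(24(N+1)\Lambda)}$. Each epoch has at most one incomplete cycle. Therefore $\mathbb E[Y]\le T/P_{\min}+N+1+\mathbb E[Y]/2$, which yields
$$A\,\mathbb E[Y]\lesssim\sqrt{ANT\Lambda}.\tag{16}$$

*Summing the regret.* Apart from the delays in (14), there are four contributions.

1. Forced pulls in main epochs cost at most $CA\,\mathbb E[Y]$.
2. A calibration costs at most $4CA\ell$, and $\ell\le h$. By (15), those followed by a false epoch cost at most $4CA\,\mathbb E[Y]$ in total. There are at most $N+2$ others, and they cost $\lesssim ANT^{1/8}$.
3. Consider a main epoch with label $j$ and $h<T$. By (8), its steps before $\nu_j$ have conditional expected regret at most $2\kappa A\log(T)/\rho(h)\le\kappa Ah$. By (15), these epochs together cost at most $\kappa A\big(\mathbb E[Y]+(N+1)T^{1/8}\big)$.
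4. By (15), the expected number of main epochs with $h=T$ is at most $N+1+\mathbb E[Y]/T\le N+2$. By (9), their clean steps cost $\lesssim\sqrt{ANT\log T}$. By (12), such epochs occur only if $\log T\le24\Lambda$.

Since $N\le\sqrt T$, we have $ANT^{1/8}=o(\sqrt{NT})$. Combining the four contributions with (14) and (16) gives $R_T\lesssim\sqrt{ANT\Lambda}$. ∎
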